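# On Morse theory with quasinormal multipliers for nonlinear programs satisfying an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morse theory relates the KKT points of a nonlinear program to the topology of its feasible set. Its standard form requires linearly independent active gradients, because the index of a KKT point is read from the Lagrangian Hessian at the unique multiplier. We develop the theory for $C^2$ problems with a compact feasible sublevel set on which a local error bound holds, as it does under quasi-normality (QN). The KKT points are assumed nondegenerate in a second-order sense that allows unbounded multiplier sets, critical multipliers and the failure of strict complementarity. We prove that passing such a point attaches a cone over the set of critical directions that have negative curvature for every quasinormal multiplier. We then obtain Morse inequalities modulo 2 in which each KKT point is counted through cohomology groups on its set of componentwise minimal multipliers. Under QN these are exactly the quasinormal multipliers. When the critical cones are subspaces, the count depends only on the Hessian index as a function on that set, and it yields a Poincaré–Hopf formula. If the set has dimension $\beta$, a point that contributes in degree $q$ has a quasinormal multiplier of index at most $q+\max\{\beta-1,0\}$ on the critical subspace. This local bound is attained for all $q$ and $\beta$.

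**Key words** Enhanced KKT conditions, quasinormal multipliers, error bound, Morse theory, second-order conditions.

## 1 Introduction

Let $f$, $h$ and $g$ be twice continuously differentiable on $\mathbb{R}^n$, and consider the problem

$$\min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0. \tag{P}$$

We write $\Omega$ for its feasible set and $\Omega^a=\{x\in\Omega\mid f(x)\le a\}$.

The enhanced optimality conditions of Hestenes [18], developed in [11, 30], single out the *quasinormal* multipliers, whose signs agree with the constraint violations along some sequence. Andreani, Schuverdt and Secchin [7] proved that every KKT point has such multipliers. They asked about the shape of the set $M_Q(x^*)$ of these multipliers and about its role in second-order analysis. By their theorem, these questions make sense at saddle points as well as at minimizers. We show that $M_Q(x^*)$ is the set on which a Morse theory for degenerate constraints can be built.

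The classical theory is presented in [20]. Suppose that the linear independence constraint qualification (LICQ) holds, and that a KKT point has a strictly complementary multiplier and a nonsingular reduced Hessian with $k$ negative eigenvalues. As $a$ passes the value of this point, a compact $\Omega^a$ gains one cell of dimension $k$. Morse inequalities and uniqueness criteria follow, see also [29].

Without LICQ, different multipliers give different indices, and even a strict minimizer may have negative eigenvalues for all of them [8]. Strong stability does not help at saddle points. If the Mangasarian–Fromovitz condition (MFCQ) holds and LICQ fails, strongly stable KKT points are local minimizers [21].

We replace LICQ by the local error bound, which is implied by quasi-normality (QN), and we use the nondegeneracy condition of Definition 2. Our results are the following.

- If a feasible sublevel set is compact and the error bound holds on it, passing a nondegenerate KKT point attaches a cone over the set of critical directions with negative curvature for all quasinormal multipliers (Theorem 1). Any finite complex can occur in this set (Example 1).
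- Under the same assumptions, Morse inequalities hold in terms of the multipliers (Theorems 2 and 3). Suppose, for instance, that $\Omega$ is compact, QN holds on it, and every KKT point is nondegenerate and has some strictly complementary multiplier. Let $B_k(x)$ be the set of quasinormal multipliers of index $k$ at $x$. Then, with coefficients in $\mathbb{Z}_2$,
$$\sum_{x\ \mathrm{KKT}}\ \sum_{k,i}\dim H^i_c(B_k(x))\,t^{k-i}=\sum_q\dim H_q(\Omega)\,t^q+(1+t)R(t), \tag{1}$$
where $R$ has nonnegative coefficients. This formula is false if all Lagrange multipliers are used.
- At a KKT point with the error bound, a contribution in degree $q$ forces a quasinormal multiplier of index at most $q+\max\{\dim M_Q(x^*)-1,0\}$ on the critical subspace (Theorem 2). This local bound is sharp in every degree and dimension (Theorem 4).

The closest earlier work is Fu's Morse theory on sets of positive reach [16]. It treats critical points at which the normal bundle is smooth, and there a single cell is attached. Stratified and metric Morse theories [17, 15] allow more complicated local data, but do not express them through multipliers.

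For minimizers, that is for $q=0$, Arutyunov [8] bounds the index by the corank of the constraints. Baccari and Trad [9] obtain index zero when the multipliers form a bounded segment. Index zero is also known under rank assumptions [24, 5], including a version with enhanced multipliers [10]. We make no rank assumption.

Our proofs borrow two ideas. One is the second-order analysis of Moreau envelopes [27], whose ingredients are available under an error bound [26]. The other is Agrachev's method of studying quadratic inequalities through an incidence set and its two projections [1, 2, 3].

Section 2 collects the facts on multipliers that we need and defines nondegeneracy. Section 3 proves the attachment theorem. Section 4 expresses the local topology through the multipliers and proves sharpness. Section 5 gives the global consequences, and Section 6 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean, $v^t$ is the transpose of $v$, $v_+$ is its positive part, and $\operatorname{supp}v=\{j\mid v_j\ne0\}$. Homology and cohomology have coefficients in $\mathbb{Z}_2$. We write $H^i_c$ for cohomology with compact supports and $\chi_c=\sum_i(-1)^i\dim H_c^i$. The cone over the empty set is a point.

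## 2 Quasinormal multipliers and nondegenerate KKT points

We write each equality as two opposite inequalities, so from now on the constraints are $g(x)\le0$. This does not affect the notions in Definition 1. Indeed, $h_i$ and $-h_i$ are never positive together, so a quasinormal multiplier $\lambda_i$ corresponds to the pair $((\lambda_i)_+,(-\lambda_i)_+)$.

In statements about one feasible point $x^*$ we discard the inactive constraints and let $A$ be the matrix with rows $\nabla g_j(x^*)^t$. We omit the argument $x^*$ when it is clear. Put

$$M=\{\mu\ge0\mid\nabla f(x^*)+A^t\mu=0\},\qquad M_\infty=\{r\ge0\mid A^tr=0\}.$$

**Definition 1.** *A vector $\mu\ge0$ has the* sign property *if some sequence $x^k\to x^*$ satisfies $g_j(x^k)>0$ for all $k$ and all $j\in\operatorname{supp}\mu$. The set $M_Q$ of* quasinormal multipliers *consists of the elements of $M$ with this property.* QN *holds at $x^*$ if no nonzero element of $M_\infty$ has it. The* error bound *holds at $x^*$ if there is $\kappa>0$ with $\operatorname{dist}(x,\Omega)\le\kappa\|g(x)_+\|$ for all $x$ near $x^*$.*

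QN implies the error bound [25]. For our data, the error bound is equivalent to a relaxed form of QN [6].

At a KKT point, let $B$ be the set of *minimal multipliers*: those $\mu\in M$ for which $\nu\in M$ and $\nu\le\mu$ imply $\nu=\mu$. Put $\beta=\dim B$.

**Lemma 1.** *Let $x^*$ be a KKT point.*

1. *$B$ is the union of the bounded faces of $M$.*
2. *$B\subset M_Q$, with equality under QN.*
3. *There is a continuous retraction $\pi:M\to B$ with $\pi(\mu)\le\mu$. In particular, $B$ is non-empty and contractible.*

*Proof.* A multiplier $\mu$ is minimal if and only if no nonzero $r\in M_\infty$ satisfies $\operatorname{supp}r\subset\operatorname{supp}\mu$. The vectors $r\in M_\infty$ with this inclusion form the recession cone of $\{\nu\in M\mid\operatorname{supp}\nu\subset\operatorname{supp}\mu\}$, the smallest face containing $\mu$. This gives item 1.

If $0\ne\mu\in B$, Gordan's theorem gives $d$ with $\nabla g_j(x^*)^td>0$ on $\operatorname{supp}\mu$. The sequence $x^*+d/k$ shows that $\mu\in M_Q$. If $\mu\in M_Q\setminus B$, a nonzero $r$ as above inherits the sign property, and QN fails.

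Finally, let $\pi(\mu)$ be the point of least norm in $\{\nu\in M\mid\nu\le\mu\}$. It is minimal, and it equals $\mu$ if $\mu\in B$. By Hoffman's lemma this polytope depends continuously on $\mu\in M$ in the Hausdorff distance. Hence $\pi$ is continuous. □

The sequence $x^*+d/k$ also meets the two additional requirements in [7, Definition 1]. Thus either definition of $M_Q$ may be used below.

The Lagrangian Hessian, the critical cone and the critical subspace are

$$Q(\mu)=\nabla^2f(x^*)+\sum_j\mu_j\nabla^2g_j(x^*),\qquad C=\{d\mid Ad\le0,\ \nabla f(x^*)^td\le0\},\qquad S=\ker A.$$

At a KKT point, $\nabla f(x^*)^td=0$ on $C$, and $S=C\cap(-C)$. If some multiplier is strictly complementary, then $C=S$. That multiplier need not be quasinormal.

We denote by $\operatorname{ind}\mu$ the number of negative eigenvalues of $Q(\mu)$ on $S$, and we define

$$\varphi(d)=\max_{\mu\in B}d^tQ(\mu)d,\qquad N=\{d\in C\mid\varphi(d)<0\},\qquad G_q=H_q(C,N).$$

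We call $G_q=G_q(x^*)$ the *critical groups* of $x^*$. Since $C$ is convex, $G_0\neq0$ exactly when $N=\emptyset$, and $G_q$ is the reduced homology group $\widetilde H_{q-1}(N)$ for $q\ge1$.

The next lemma is the usual parabolic argument, see for instance [26]. Its first item shows that $N$ does not change if $B$ is replaced by $M_Q$.

**Lemma 2.** *Let $x^*$ be a KKT point at which the error bound holds, and let $d\in C$.*

1. *$d^tQ(\mu)d\le d^tQ(\pi(\mu))d$ for all $\mu\in M$.*
2. *For small $\tau>0$ there are feasible points $x_\tau=x^*+\tau d+O(\tau^2)$ with $f(x_\tau)=f(x^*)+\frac{\tau^2}{2}\varphi(d)+o(\tau^2)$.*

*Proof.* Put $\gamma_j=d^t\nabla^2g_j(x^*)d$. The constraint violation at $x^*+\tau d$ is $O(\tau^2)$, so there are feasible points $z_\tau=x^*+\tau d+O(\tau^2)$. For $r\in M_\infty$,

$$0\ge r^tg(z_\tau)=\tfrac{\tau^2}{2}r^t\gamma+o(\tau^2).$$

Taking $r=\mu-\pi(\mu)$ proves item 1.

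Consequently, $\mu^t\gamma$ attains its maximum over $M$ on $B$. By linear programming duality there is $u$ with $Au+\gamma\le0$ and $\nabla f(x^*)^tu=\max_{\mu\in B}\mu^t\gamma$. At $x^*+\tau d+\frac{\tau^2}{2}u$ the objective has the stated expansion and the violation is $o(\tau^2)$. A nearest feasible point satisfies item 2. □

**Definition 2.** *A KKT point is* nondegenerate *if there are no $d\in C\setminus\{0\}$ and $\mu\in B$ such that*

$$\varphi(d)\le0\qquad\text{and}\qquad w^tQ(\mu)d\ge0\quad\text{for all }w\in C. \tag{2}$$

Taking $w=d$ in (2) gives $d^tQ(\mu)d=\varphi(d)=0$. Under LICQ and strict complementarity, Definition 2 says that the reduced Hessian is nonsingular. In general, it holds if no minimal multiplier is critical in the sense of [19]. It also permits critical multipliers, provided that each associated direction has positive curvature for another multiplier. This is essential: when $C=S$, the index cannot change along the connected set $B$ without passing through a singular Hessian.

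**Remark 1.** Adding $\frac\theta2\|x-x^*\|^2$ to $f$ preserves $M$, $B$ and $C$, and it makes $x^*$ nondegenerate for all but finitely many $\theta\in\mathbb{R}$.

To see this, consider the semialgebraic set of triples $(\theta,d,\mu)$ with $\|d\|=1$ that violate Definition 2 for the modified problem. On this set $d^t(Q(\mu)+\theta I)d=0$. Moreover, $\mu$ maximizes $d^tQ(\cdot)d$ over $B$, and $d$ minimizes $w\mapsto w^t(Q(\mu)+\theta I)d$ over $C$. Differentiate the equality along a smooth curve in the set. The two extremal properties make the terms in $\mu'$ and $d'$ vanish, so $\theta'=0$. Hence $\theta$ is constant on each of the finitely many connected components.

## 3 Change of the sublevel sets at a KKT point

Throughout this section we make the following assumption.

**A.** For a given $b\in\mathbb{R}$, the set $\Omega^b$ is non-empty and compact, and the error bound holds at each of its points.

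Under A the feasible set need not be a topological manifold with boundary. For example, the set $-x_1^2\le x_2\le0$ satisfies QN and is pinched at the origin. We therefore transfer the problem to a function on an open subset of $\mathbb{R}^n$.

### 3.1 Reduction to an unconstrained function

For $s>0$ put

$$\psi_x(z)=f(z)+\frac{\|z-x\|^2}{2s},\qquad e(x)=\min_{z\in\Omega^b}\psi_x(z),\qquad W=\{e<b\},\qquad E^a=\{e\le a\}.$$

The set $W$ is open and the sets $E^a$ are compact.

**Lemma 3.** *Assume A. The following statements hold for all sufficiently small $s>0$.*

1. *For $x\in W$ the minimizer $p_s(x)$ is unique. The map $p_s$ is 2-Lipschitz, and $\nabla e(x)=(x-p_s(x))/s$.*
2. *The critical points of $e$ in $W$ are the KKT points with $f<b$. At these points $e=f$.*
3. *For $a<b$, the inclusion $\Omega^a\subset E^a$ is a homotopy equivalence.*

*Proof.* By compactness, one constant $\kappa$ serves for the error bound on a neighbourhood of $\Omega^b$. Choose $L$ so that the first-order Taylor remainders of $f$ and $g$ between points $z,z'\in\Omega^b$ have norm at most $L\|z'-z\|^2$.

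Call $v$ *normal* at $z\in\Omega^b$ if $v^t(z'-z)\le o(\|z'-z\|)$ for feasible $z'$. Let $A_z$ be the matrix of active gradients at $z$. Testing a normal $v$ with feasible points nearest to $z+\tau d$ gives

$$v^td\le\kappa\|v\|\,\|(A_zd)_+\|\quad\text{for all }d.$$

The right side is the support function of $\{A_z^t\mu\mid\mu\ge0,\ \|\mu\|\le\kappa\|v\|\}$, so $v=A_z^t\mu$ for such a $\mu$. Conversely, every $A_z^t\mu$ with $\mu\ge0$ is normal. Thus $z$ is a KKT point exactly when $-\nabla f(z)$ is normal. Expanding $\mu^tg(z')\le0$ at $z$ gives

$$v^t(z'-z)\le L\kappa\|v\|\,\|z'-z\|^2\quad\text{for all }z'\in\Omega^b. \tag{3}$$

Suppose now that $z\in\Omega^b$, that $\psi_x(z)<b$, and that $v=-\nabla\psi_x(z)$ is normal at $z$. Then

$$\|z-x\|^2\le2s\,(b-\min\nolimits_{\Omega^b}f), \tag{4}$$

so $\|v\|=O(s^{-1/2})$ uniformly in $x$ and $z$. By (3), for small $s$ and all $z'\in\Omega^b$,

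$$\psi_x(z')-\psi_x(z)\ge\Big(\frac1{2s}-L-L\kappa\|v\|\Big)\|z'-z\|^2\ge\frac{\|z'-z\|^2}{4s}. \tag{5}$$

For $x\in W$, a minimizer of $\psi_x$ on $\Omega^b$ has $f<b$, so it is a local minimizer on $\Omega$. Hence (5) applies and proves uniqueness. Adding (5) for $z=p_s(x)$ and for $z'=p_s(x')$ gives $\|z-z'\|^2\le2(z-z')^t(x-x')$. This is the Lipschitz bound. The gradient formula follows from Danskin's theorem.

If $p_s(x)=x$, then $-\nabla f(x)$ is normal and $e(x)=f(x)$. Conversely, if $x$ is a KKT point with $f(x)<b$, then (5) applies with $z=x$. This proves item 2.

The map $p_s$ sends $E^a$ into $\Omega^a$. For $z=p_s(x)$ and $\theta\in[0,1]$,

$$e(z+\theta(x-z))\le f(z)+\theta^2\frac{\|x-z\|^2}{2s}\le e(x). \tag{6}$$

So $p_s$ is homotopic to the identity within $E^a$. On $\Omega^a$ use the maps $p_{\theta s}$, with $p_0$ the identity. They do not increase $f$. They are jointly continuous for $\theta>0$ by uniqueness and compactness, and at $\theta=0$ by (4). This proves item 3. □

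### 3.2 A Morse lemma

The model for $e$ near a KKT point is

$$\bar e(d)=\min_{w\in C}\Big\{\frac12\varphi(w)+\frac{\|w-d\|^2}{2s}\Big\}. \tag{7}$$

It is positively homogeneous of degree two, but in general it is not a quadratic form.

**Lemma 4.** *Assume A, and let $x^*$ be a nondegenerate KKT point with $f(x^*)<b$. The following statements hold for all sufficiently small $s>0$.*

1. *The point $x^*$ is an isolated critical point of $e$. There is a homeomorphism $\Psi$ between neighbourhoods of $0$ and $x^*$ such that $\Psi(0)=x^*$ and $e(\Psi(d))=f(x^*)+\bar e(d)$.*
2. *The set $\{d\ne0\mid\bar e(d)\le0\}$ is homotopy equivalent to $N$.*

*Proof.* We may suppose that $x^*=0$ and $f(0)=0$. Take $s$ as in Lemma 3 and such that $\|Q(\mu)\|\le1/(2s)$ on $B$. The function minimized in (7) is then a maximum of finitely many quadratics, each strongly convex with modulus $1/(2s)$. It therefore has the growth (5) about its unique minimizer $\bar p_s(d)$. As before, $\bar p_s$ is 2-Lipschitz and $\nabla\bar e(d)=(d-\bar p_s(d))/s$. Also, $\bar p_s$ is positively homogeneous.

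We first show that

$$p_s(x)=\bar p_s(x)+o(\|x\|). \tag{8}$$

Fix $d$ and put $w_\tau=p_s(\tau d)/\tau$, so that $\|w_\tau\|\le2\|d\|$. Let $w_\tau\to w$ along a sequence $\tau\downarrow0$. Feasibility gives $Aw\le0$, and $f(\tau w_\tau)\le\tau^2\|d\|^2/(2s)$ gives $\nabla f(0)^tw\le0$. Thus $w\in C$. For every $\mu\in B$,

$$f(\tau w_\tau)\ge f(\tau w_\tau)+\mu^tg(\tau w_\tau)=\tfrac{\tau^2}2w^tQ(\mu)w+o(\tau^2).$$

Along this sequence, therefore,

$$\liminf\frac{e(\tau d)}{\tau^2}\ge\frac12\varphi(w)+\frac{\|w-d\|^2}{2s}.$$

Item 2 of Lemma 2, applied to the direction $\bar p_s(d)$, gives $\limsup e(\tau d)/\tau^2\le\bar e(d)$. Hence $w=\bar p_s(d)$. The maps $d\mapsto w_\tau$ have a common Lipschitz constant, so they converge uniformly on the unit sphere. This is (8).

Next we show that $\bar p_s(d)\ne d$ for $d\neq0$. Suppose that $\bar p_s(d)=d$. Then $d\in C$, and the optimality condition for (7) gives a convex combination $\mu\in M$ of elements of $B$ with

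$$d^tQ(\mu)d=\varphi(d),\qquad(w-d)^tQ(\mu)d\ge0\quad\text{for all }w\in C.$$

Taking $w=0$ and $w=2d$ gives $\varphi(d)=0$. The quadratic form of $D=Q(\pi(\mu))-Q(\mu)$ is nonnegative on $C$ by Lemma 2. It vanishes at $d$, because $d^tQ(\pi(\mu))d\le\varphi(d)$. Hence $w^tDd\ge0$ for all $w\in C$. The pair $(d,\pi(\mu))$ satisfies (2), so $d=0$.

By homogeneity, $\|\nabla\bar e(x)\|\ge2\gamma\|x\|$ for some $\gamma>0$. By (8), the difference $\rho=e-\bar e$ satisfies $\nabla\rho(x)=o(\|x\|)$ and $\rho(x)=o(\|x\|^2)$. So the functions $e_\theta=\bar e+\theta\rho$, $\theta\in[0,1]$, satisfy $\|\nabla e_\theta(x)\|\ge\gamma\|x\|$ near $0$. In particular, $0$ is an isolated critical point of $e$.

We now use the Kuiper–Kuo construction [22]. The vector field

$$X_\theta(x)=-\rho(x)\frac{\nabla e_\theta(x)}{\|\nabla e_\theta(x)\|^2},\qquad X_\theta(0)=0,$$

is locally Lipschitz away from $0$, and $\|X_\theta(x)\|\le\|x\|$ near $0$. By Gronwall's inequality, the norm of a trajectory changes by at most a factor of 3 for $\theta\in[0,1]$, in either direction of time. The flow $\Psi_\theta$ thus consists of homeomorphisms between neighbourhoods of $0$ that fix $0$. The derivative of $e_\theta(\Psi_\theta(d))$ with respect to $\theta$ is zero. So $\Psi=\Psi_1$ proves item 1.

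For item 2, put $\bar N=\{d\ne0\mid\bar e(d)\le0\}$. It contains $N$. For $d\in\bar N$,

$$\tfrac12\varphi(\bar p_s(d))=\bar e(d)-\frac{\|d-\bar p_s(d)\|^2}{2s}<0,$$

so $\bar p_s$ maps $\bar N$ into $N$. As in (6), $\bar e$ is negative on the segment from $\bar p_s(d)$ to $d$, except possibly at $d$. This segment therefore lies in $\bar N$. On $N$, the maps $\bar p_{\theta s}$ do not increase $\varphi$ and depend continuously on $\theta$. They tend to the identity as $\theta\downarrow0$, since $\|\bar p_{\theta s}(d)-d\|^2=O(\theta\|d\|^2)$. Thus $\bar p_s$ is a homotopy inverse of the inclusion $N\subset\bar N$. □

### 3.3 The attachment theorem

We can now state the first main result. Its first item is of a known type [15, 16].

**Theorem 1.** *Assume A, and let $a<a'<b$.*

1. *If no KKT point has its value in $[a,a']$, the inclusion $\Omega^a\subset\Omega^{a'}$ is a homotopy equivalence.*
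2. *Suppose that all KKT points with values in $[a,a']$ are nondegenerate and have the same value $c\in(a,a')$. Then there are finitely many of them, say $x^1,\dots,x^m$. The set $\Omega^{a'}$ has the homotopy type of $\Omega^a$ with a cone over $N(x^i)$ attached along its base for each $i$. Moreover,*
$$H_q(\Omega^{a'},\Omega^a)\cong\bigoplus_{i=1}^mG_q(x^i)\quad\text{for all }q.$$

*Proof.* By Lemma 3 we may replace $(\Omega^{a'},\Omega^a)$ by $(E^{a'},E^a)$. The function $e$ has a Lipschitz gradient on a neighbourhood of the compact set $E^{a'}$, so the deformation lemmas of [13, Chapter I] apply. The first of them gives item 1.

In item 2, the set $K$ of KKT points with value $c$ is compact by Lemma 3 and discrete by Lemma 4. Hence it is finite, and one $s$ serves for all of its points. By the second deformation lemma, $E^c$ is a strong deformation retract of $E^{a'}$, and $E^a$ is a strong deformation retract of $E^c\setminus K$.

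Let $\Psi_i$ and $\bar e_i$ be given by Lemma 4 at $x^i$. For small $\varepsilon>0$, the sets

$$D_i=\Psi_i(\{d\mid\bar e_i(d)\le0,\ \|d\|\le\varepsilon\})$$

are disjoint neighbourhoods of the points $x^i$ in $E^c$, and they do not meet $E^a$. By homogeneity, $D_i$ is a cone with vertex $x^i$. Its base $L_i$, the part with $\|d\|=\varepsilon$, is homotopy equivalent to $N(x^i)$ by Lemma 4.

Put $X=E^c\setminus\bigcup_i(D_i\setminus L_i)$. Radial deformation in the cones retracts $E^c\setminus K$ onto $X$. Hence $E^a\subset X$ is a homotopy equivalence. The set $E^c$ is obtained from $X$ by attaching the cones over the $L_i$. The homotopy type of such a space is unchanged when $X$ and the $L_i$ are replaced by equivalent spaces. This proves the assertion on homotopy types. Finally, excision gives

$$H_q(E^{a'},E^a)\cong H_q(E^c,E^c\setminus K)\cong\bigoplus_iH_q(D_i,D_i\setminus\{x^i\})\cong\bigoplus_iG_q(x^i).\qquad\square$$

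If $C=S$ and $M_Q=\{\mu\}$, then $N$ has the homotopy type of a sphere of dimension $\operatorname{ind}\mu-1$. In that case one cell is attached, as in the classical theory, even if $M$ is unbounded. In general no single index describes the change.

**Example 1.** Let $T$ be a finite simplicial complex with at least two vertices. After a barycentric subdivision, every set of pairwise adjacent vertices spans a simplex. Take one variable $z_i$ for each vertex and consider

$$\min\ y-\theta\|z\|^2\quad\text{subject to}\quad-z_iz_j\le y\ \ (i<j),\qquad z_iz_j\le y\ \ (i<j\text{ not adjacent}).$$

At the origin MFCQ holds and $C=S=\{y=0\}$. Let $\zeta(z)$ be the maximum of the left sides of the constraints. Then $\varphi=2(\zeta(z)-\theta\|z\|^2)$.

On the unit sphere, $\{\zeta\le0\}$ consists of two disjoint copies of $T$, one nonnegative and one nonpositive. For small $\theta>0$, the semialgebraic neighbourhood $\{\zeta<\theta\}$ has the same homotopy type. By Remark 1 the origin is then a nondegenerate KKT point, and $N$ is homotopy equivalent to two copies of $T$.

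## 4 Critical groups in terms of the multipliers

### 4.1 The local formula

The set $N$ involves all multipliers at once. We now relate its topology to data attached to one multiplier at a time. Put

$$N_\mu=\{d\in C\mid d^tQ(\mu)d<0\},\qquad B_k=\{\mu\in B\mid\operatorname{ind}\mu=k\}.$$

We use three standard facts about locally compact semialgebraic sets [12, 28].

- *Duality.* If $Z$ is closed in an $\ell$-dimensional manifold $U$, then $H_q(U,U\setminus Z)\cong H_c^{\ell-q}(Z)$.
- *Vietoris–Begle theorem.* A proper surjection with contractible fibres induces an isomorphism in $H_c^*$.
- *Leray spectral sequence.* For a continuous semialgebraic map $\sigma:Z\to B$ with $B$ compact, the sheaves $R^j\sigma_!\mathbb{Z}_2$ are constructible and have stalks $H_c^j(\sigma^{-1}(\mu))$. The finite-dimensional groups $H^i(B;R^j\sigma_!\mathbb{Z}_2)$ form the second page of a spectral sequence converging to $H_c^{i+j}(Z)$.

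The next theorem does not require nondegeneracy.

**Theorem 2.** *Let $x^*$ be a KKT point at which the error bound holds. There are constructible sheaves $\mathcal G_k$ on $B$, with stalk $H_k(C,N_\mu)$ at $\mu$, such that the following statements hold for*

$$P_{x^*}(t)=\sum_{k,i}\dim H^i(B;\mathcal G_k)\,t^{k-i}.$$

1. *$P_{x^*}(t)=\sum_q\dim G_q\,t^q+(1+t)R(t)$, where $R$ is a Laurent polynomial with nonnegative integer coefficients. If $\beta\le1$, then $R=0$.*
2. *If $C=S$, then $P_{x^*}(t)=\sum_{k,i}\dim H_c^i(B_k)\,t^{k-i}$.*
3. *If $G_q\ne0$, then some $\mu\in B\subset M_Q$ satisfies $\operatorname{ind}\mu\le q+\max\{\beta-1,0\}$.*

*Proof.* Let $U$ be the relative interior of $C$ and $\ell=\dim C$. A small translation along a vector of $U$ moves any compact subset of $N$ into $N\cap U$, without leaving $N$, and it preserves $U$. The same is true for $N_\mu$. So intersecting with $U$ does not change homology, and duality gives

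$$G_q\cong H_c^{\ell-q}(U\setminus N),\qquad H_k(C,N_\mu)\cong H_c^{\ell-k}(U\setminus N_\mu). \tag{9}$$

Consider the incidence set

$$Z=\{(\mu,d)\in B\times U\mid d^tQ(\mu)d\ge0\}.$$

Since $B$ is compact, the projection $Z\to U\setminus N$ is proper and onto. Its fibre over $d$ is $\{\mu\in B\mid d^tQ(\mu)d\ge0\}$. By Lemma 2, $\pi$ retracts the convex set $\{\mu\in M\mid d^tQ(\mu)d\ge0\}$ onto this fibre. The fibres are therefore contractible, and $G_q\cong H_c^{\ell-q}(Z)$.

Let $\sigma:Z\to B$ be the other projection and put $\mathcal G_k=R^{\ell-k}\sigma_!\mathbb{Z}_2$. Its stalks are as stated, by (9). In the Leray spectral sequence, $H^i(B;\mathcal G_k)$ contributes to $G_{k-i}$. Each differential removes equal dimensions from two consecutive total degrees, which gives the identity in item 1. The differentials raise $i$ by at least two, and cohomology on $B$ vanishes above degree $\beta$. Hence $R=0$ if $\beta\le1$.

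Items 2 and 3 rest on the following claim.

*On the open set $B_{\ge k}=\{\mu\in B\mid\operatorname{ind}\mu\ge k\}$, the sheaves $\mathcal G_j$ with $j<k$ vanish, and $\mathcal G_k$ is a quotient of the constant sheaf $\mathbb{Z}_2$.*

To prove it, fix a point of $B_{\geq k}$. Choose a compact semialgebraic neighbourhood $O$ of this point in $B$, and a subspace $Y\subset S$ of dimension $k$ on which $Q(\mu)$ is negative definite for all $\mu\in O$. We have $U+Y=U$, and $U/Y$ is homeomorphic to $\mathbb{R}^{\ell-k}$.

Uniform negative definiteness on $Y$ makes the natural map $\sigma^{-1}(O)\to O\times(U/Y)$ proper. Its non-empty fibres are solid ellipsoids or points. Its image $Z'$ is closed, and by the Vietoris–Begle theorem we may compute the sheaves $\mathcal G_j$ on $O$ from $Z'$.

Each slice $Z'_\mu$ is closed in $U/Y$. Thus $H_c^j(Z'_\mu)=0$ for $j>\ell-k$, and the restriction

$$\mathbb{Z}_2=H_c^{\ell-k}(U/Y)\longrightarrow H_c^{\ell-k}(Z'_\mu)$$

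is onto. So the inclusion $Z'\subset O\times(U/Y)$ induces an epimorphism of sheaves $\mathbb{Z}_2\to\mathcal G_k$ on $O$. These epimorphisms agree on overlaps, because each stalk has at most one nonzero element. The claim follows.

Suppose that $C=S$. Then $N_\mu$ has the homotopy type of a sphere of dimension $\operatorname{ind}\mu-1$, so the stalk of $\mathcal G_k$ is $\mathbb{Z}_2$ on $B_k$ and zero elsewhere. By the claim, $\mathcal G_k$ is the constant sheaf on the locally closed set $B_k$, extended by zero. Hence $H^i(B;\mathcal G_k)=H_c^i(B_k)$, which is item 2.

For item 3, let $k_0$ be the least index on $B$. By the claim, $H^i(B;\mathcal G_k)\ne0$ requires $k\ge k_0$ and $i\le\beta$. This settles the case $\beta=0$. If $\beta\ge1$, let $\mathcal F$ be the kernel of the epimorphism $\mathbb{Z}_2\to\mathcal G_{k_0}$, which is defined on all of $B$. In the exact sequence

$$H^\beta(B;\mathbb{Z}_2)\longrightarrow H^\beta(B;\mathcal G_{k_0})\longrightarrow H^{\beta+1}(B;\mathcal F),$$

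the first group vanishes by contractibility and the last by dimension. Thus every nonzero $H^i(B;\mathcal G_k)$ has $k-i\ge k_0-\beta+1$, and item 3 follows from item 1. □

The set $B$ cannot be replaced by $M$ in item 2. For the problem of minimizing $x$ subject to $x\le0$ and $-x\le0$, we have $G_0=\mathbb{Z}_2$. However, $M$ is a closed half-line, and all of its groups $H_c^i$ vanish.

**Example 2.** Consider, at the origin of $\mathbb{R}^4$, the problem of minimizing $y_1$ subject to

$$-y_1+y_2+z_1^2-2z_2^2\le0,\qquad-y_1-y_2+z_2^2-2z_1^2\le0,\qquad y_2\le0,\qquad-y_2-z_2^2\le0.$$

The cone $M_\infty$ is generated by $(0,0,1,1)$, so MFCQ fails. QN holds because $g_3+g_4\le0$. The multiplier $(\frac12,\frac12,1,1)$ is positive, so $C=S=\{y=0\}$. The quasinormal multipliers and their reduced Hessians are

$$\mu=\big(\theta,\,1-\theta,\,(1-2\theta)_+,\,(2\theta-1)_+\big),\qquad2\operatorname{diag}\big(3\theta-2,\ 1-3\theta-(2\theta-1)_+\big),\qquad\theta\in[0,1].$$

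Thus $M_Q$ is a bent path. It is not convex, a possibility left open under QN in [7, Section 4.2].

The Hessian is singular at $\theta=\frac13$ and $\theta=\frac23$. Its null vectors there have positive curvature for $\theta=0$ and $\theta=1$, respectively, so the point is nondegenerate. The set $B_1$ consists of two closed arcs, and $B_2$ is the open arc between them. Hence $P_{x^*}(t)=2t+t^{2-1}=3t$. Accordingly, $N=\{z_1^2<3z_2^2,\ z_2^2<2z_1^2\}$ consists of four sectors, and the point counts as three ordinary saddles of index one.

### 4.2 Sharpness of the index bound

**Theorem 4.** *For all integers $m,q\ge0$ there is a problem with polynomial data of degree at most two and a nondegenerate KKT point at which QN holds, $\dim M_Q=m$, $G_q\neq0$, and every Lagrange multiplier has index at least $q+\max\{m-1,0\}$.*

*Proof.* For $m=0$ or $m=1$, minimize $y-\|u\|^2$, with $u\in\mathbb{R}^q$, subject to $-y\le0$ written $m+1$ times.

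Let $m\ge2$. We first construct symmetric $m\times m$ matrices $T_0,\dots,T_l$ with three properties.

- (a) $\max_iz^tT_iz>0$ for all $z\ne0$.
- (b) Every convex combination of the $T_i$ has at least $m-1$ negative eigenvalues.
- (c) For every $X$ in $\mathcal D=\{X\succeq0\mid\operatorname{tr}X=1\}$, at most $m+1$ indices maximize $\operatorname{tr}(XT_i)$.

Let $\eta>0$ be small. All constants below depend only on $m$. Choose unit vectors $v_1,\dots,v_l$ whose lines form a maximal family with pairwise angles at least $\eta$. For weights $\omega_i\in[1-\eta^2,1]$, put

$$T_0=-\eta^2I,\qquad T_i=\omega_i^{-2}v_iv_i^t-(1-2\eta^2)I\quad(i\ge1).$$

Every unit vector $z$ has $(v_i^tz)^2\ge1-\eta^2$ for some $i$. This gives (a).

Consider a convex combination with total weight $\theta$ on $T_1,\dots,T_l$. Its rank-one terms sum to a positive semidefinite matrix of trace at most $\theta(1-\eta^2)^{-2}$. So the second largest eigenvalue of the combination is at most

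$$\tfrac12\theta(1-\eta^2)^{-2}-\theta(1-2\eta^2)-(1-\theta)\eta^2<0.$$

This gives (b).

We obtain (c) by choosing the weights, as is done for weighted Delaunay triangulations [14]. Let $X\in\mathcal D$, and let $\lambda$ be its largest eigenvalue, with unit eigenvector $z$. If $i\ge1$ is a maximizing index, comparison with $T_0$ gives $v_i^tXv_i\ge1-5\eta^2$. Then $\lambda\ge1-5\eta^2$, and the other eigenvalues are at most $5\eta^2$. If $\vartheta_i$ is the angle between the lines of $v_i$ and $z$, then

$$\lambda\cos^2\vartheta_i\le v_i^tXv_i\le\lambda\cos^2\vartheta_i+5\eta^2\sin^2\vartheta_i.$$

It follows that $\vartheta_i\le3\eta$. Let $\tau\ge\frac12$ be the common value of $\omega_i^{-1}(v_i^tXv_i)^{1/2}$ over the maximizing indices $i\ge1$. For these indices,

$$\tau\omega_i=\sqrt\lambda\,|v_i^tz|+O(\eta^4). \tag{10}$$

Call a set of $m+1$ indices $i\ge1$ a *cluster* if their lines are pairwise within $6\eta$. For each cluster, choose $\hat v_i=\pm v_i$ within $6\eta$ of one of its vectors. Fix a relation $\sum\alpha_i\hat v_i=0$ with $\max|\alpha_i|=1$. These choices do not involve the weights.

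Any $m+1$ maximizing indices $i\ge1$ form a cluster. For a suitable sign of $z$ we have $|v_i^tz|=\hat v_i^tz$ on that cluster. So (10) implies

$$\Big|\sum\alpha_i\omega_i\Big|\le K\eta^4 \tag{11}$$

for a constant $K$.

Draw the weights independently and uniformly. For a given cluster, (11) has probability at most $2K\eta^2$. It is independent of the family of events of all disjoint clusters. Since the lines are $\eta$-separated, each cluster meets at most a constant number $\Delta$ of others. For small $\eta$ we have $6K\eta^2(\Delta+1)\le1$. The Lovász local lemma [4] then gives weights for which (11) fails for every cluster. At most $m$ indices $i\ge1$ can therefore be maximizing, which proves (c).

Next we build a polyhedron. The condition on $X$ in (c) is open. So it holds on some polytope $\mathcal D'\supset\mathcal D$ in the hyperplane $\operatorname{tr}X=1$. Put

$$\mathcal K=\{T\mid\operatorname{tr}(XT)\le0\text{ for all }X\in\mathcal D'\},\qquad\mathcal P=\operatorname{conv}\{T_0,\dots,T_l\}+\mathcal K.$$

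The polyhedral cone $\mathcal K$ consists of negative semidefinite matrices and contains a neighbourhood of $-I$. Hence $\mathcal P$ is unbounded, has interior points and contains no line. Each bounded face of $\mathcal P$ is exposed by a nonzero element of the polar of $\mathcal K$, and therefore by an element of $\mathcal D'$. It has at most $m+1$ vertices, so its dimension is at most $m$.

Finally, we realize $\mathcal P$ as a multiplier set. The slacks of its facet inequalities define an injective affine map $T\mapsto\mu$. Write the image of this map as $\{\mu\mid c+\sum_j\mu_ja_j=0\}$, where the vectors $a_j$ span their ambient space. Write an affine left inverse as $\mu\mapsto F+\sum_j\mu_jF_j$. With $z\in\mathbb{R}^m$ and $u\in\mathbb{R}^q$, consider

$$\min\ c^ty+\tfrac12z^tFz-\tfrac12\|u\|^2\quad\text{subject to}\quad a_j^ty+\tfrac12z^tF_jz\le0\ \text{ for all }j.$$

At the origin, $M$ is affinely isomorphic to $\mathcal P$ and contains a positive vector. Thus $C=S=\{y=0\}$. For $r\in M_\infty$ we have $\sum r_jF_j\in\mathcal K$, so $r^tg\le0$ everywhere. Hence QN holds, and $\dim M_Q\le m$ by Lemma 1.

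The reduced Hessians are the matrices $T\oplus(-I_q)$ with $T\in\mathcal P$. By (b) they have index at least $q+m-1$. On $S$,

$$\varphi(z,u)=\max_iz^tT_iz-\|u\|^2.$$

A nonzero null vector of a reduced Hessian has $u=0$, so $\varphi>0$ there by (a). The point is therefore nondegenerate. Shrinking $z$ retracts $N$ onto $\{z=0,\ u\ne0\}$, so $G_q\ne0$. Item 3 of Theorem 2 now forces $\dim M_Q\ge m$. □

## 5 Morse inequalities and their consequences

**Theorem 3.** *Assume A. Let $a<a'<b$, where neither $a$ nor $a'$ is the value of a KKT point. Suppose that the set $K$ of KKT points with values in $(a,a')$ consists of nondegenerate points. Then $K$ is finite and*

$$\sum_{x\in K}P_x(t)=\sum_q\dim H_q(\Omega^{a'},\Omega^a)\,t^q+(1+t)R(t),$$

*where $R$ is a Laurent polynomial with nonnegative integer coefficients.*

*Proof.* The set $K$ is finite by Lemmas 3 and 4. Subdivide $[a,a']$ at noncritical values so that each subinterval contains at most one critical value. Theorem 1 and the exact sequences of triples give

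$$\sum_{x\in K}\sum_q\dim G_q(x)\,t^q=\sum_q\dim H_q(\Omega^{a'},\Omega^a)\,t^q+(1+t)R_0(t), \tag{12}$$

where $R_0$ is a polynomial with nonnegative integer coefficients. Now add the identities in item 1 of Theorem 2. □

If $\Omega$ is compact, we may take $a<\min_\Omega f$ and $a'>\max_\Omega f$. Together with Lemma 1 and item 2 of Theorem 2, this gives (1). The next corollary extends, for optimization problems, the Poincaré–Hopf theorem and the uniqueness criterion that [29] obtains under LICQ.

**Corollary 1.** *Let $\Omega$ be non-empty and compact, with the error bound at each point. Suppose that every KKT point is nondegenerate and has $C=S$. Then*

$$\chi(\Omega)=\sum_{x\ \mathrm{KKT}}\ \sum_k(-1)^k\chi_c(B_k(x)).$$

*The number of KKT points has the parity of $\chi(\Omega)$. If all minimal multipliers have even index, this number equals $\chi(\Omega)$. In that case, a contractible $\Omega$ has exactly one KKT point.*

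*Proof.* Put $t=-1$ in Theorem 3. By additivity and Lemma 1, $\sum_k\chi_c(B_k(x))=\chi(B(x))=1$. So the contribution of each point is odd, and it equals one if only even indices occur. □

We turn to second-order conditions with a single quasinormal multiplier. Item 2 below is a counterpart of the unconstrained index estimates of [23].

**Corollary 2.**

1. *A local minimizer that is a KKT point and satisfies the error bound has a quasinormal multiplier of index at most $\max\{\beta-1,0\}$. Neither compactness nor nondegeneracy is required.*
2. *Under the hypotheses of Theorem 3, if $H_q(\Omega^{a'},\Omega^a)\ne0$, then some $x\in K$ has a quasinormal multiplier of index at most $q+\max\{\beta(x)-1,0\}$.*
3. *Let $\Omega$ be compact and path connected, with the error bound at each point, and let all KKT points be nondegenerate. If there are two local minimizers, then some KKT point $x$ is not a local minimizer and has a quasinormal multiplier of index at most $\max\{\beta(x),1\}$.*

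*Proof.* At a local minimizer, item 2 of Lemma 2 gives $N=\emptyset$, so $G_0\ne0$. Item 1 follows from Theorem 2, and item 2 follows from (12) and Theorem 2.

In item 3, the local minimizers are KKT points, by the description of normals in the proof of Lemma 3. The constant term on the left of (12) is thus at least two, while $\dim H_0(\Omega)=1$. Hence $R_0(0)\ge1$, and comparing the coefficients of $t$ gives a point with $G_1\ne0$. There $N\ne\emptyset$, so it is not a local minimizer. Apply Theorem 2 with $q=1$. □

When $\beta\le1$, the set $B$ is a tree, and item 1 gives a multiplier whose Hessian is positive semidefinite on $S$. For the critical subspace, this extends the theorem of [9] from bounded segments of multipliers to sets $M$ of any dimension whose bounded faces form a tree.

In contrast with item 1, the index gives no such control on the local topology at a degenerate saddle point, even if the multiplier is unique.

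**Example 3.** Let $z\in\mathbb{R}^k$ with $k\ge2$, and consider

$$\min\ w^2y+y^2-\|z\|^2-w^8\quad\text{subject to}\quad\pm wz_i\le y,\quad i=1,\dots,k.$$

MFCQ holds everywhere. At the origin $M=\{0\}$, the index is $k$ and $N$ is connected. The direction of the $w$-axis satisfies (2), so the point is degenerate.

At feasible points near the origin with $2k\max_i|z_i|=|w|^3$, we have $f\ge w^6/(4k)-w^8\ge0$. The nearby feasible points with $f<0$ therefore split into three relatively open parts. They are given by $2k\max_i|z_i|<w^3$, by $2k\max_i|z_i|<-w^3$, and by $2k\max_i|z_i|>|w|^3$. Each part accumulates at the origin. So the origin joins separate valleys, however large its index is.

## 6 Conclusions

Quasinormal multipliers exist at every KKT point [7], so they do not narrow the set of stationary points. We have shown that they determine how these points fit into the global structure of the problem. Under compactness, an error bound and the nondegeneracy of Definition 2, their Hessians describe the change of the sublevel sets. The minimal ones enter the Morse inequalities in place of the unique multiplier of the classical theory. The dimension of their set gives a sharp bound on the excess of the least Hessian index over the topological degree.

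Several questions remain. When the critical cone is not a subspace, the formula involves the groups $H_k(C,N_\mu)$, which are not determined by an eigenvalue count. We have not treated non-isolated KKT points, and Example 3 shows that degenerate points require information beyond second order. It would also be useful to know whether Corollary 1 has a counterpart for variational inequalities.
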